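# The Cost of Pre-whitening in Eigenvalue based Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue based detectors handle filtered noise by whitening the sample covariance matrix and then using a threshold designed for white noise. In this paper, we ask how the test statistic behaves after this step. We consider one receiver, smoothing factor $L$, $N\ge L$ overlapping windows, and real or circular complex stationary Gaussian noise with known spectrum. We show that, with high probability, the logarithm of the ratio of the extreme eigenvalues is given by an equilibrium problem for two measures. The error is logarithmic in $N$ and in a Markov–Bernstein factor of the spectrum. For strictly band-limited noise with finitely many bands and power-type roll-off, the ratio tends to one if and only if $N/L^2\to\infty$. In the range $L\ll N\ll L^2/\log L$ it equals $\exp\{(\mathcal M+o(1))L^2/N\}$, where $\mathcal M$ is the sharp constant in Markov's polynomial inequality on the passband. For such noise, a threshold calibrated on white noise has false alarm probability tending to one as $L\to\infty$, however many samples are used.

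## 1 Introduction

A cognitive radio has to detect weak primary signals without accurate knowledge of the noise power. Zeng and Liang [1] proposed two detectors for this task. Both stack $L$ consecutive samples and form a sample covariance matrix from $N$ overlapping windows. The maximum-minimum eigenvalue (MME) detector uses the ratio of its extreme eigenvalues. The energy with minimum eigenvalue (EME) detector replaces the largest eigenvalue by the average one.

The thresholds in [1] are derived for white noise, but a receiver observes noise through a narrowband filter. The remedy in [1, Appendix A] is to multiply the covariance matrix on both sides by the inverse square root of the known noise covariance. This restores the mean of the matrix. It does not remove the dependence between different windows, and so it need not restore the eigenvalues.

Several related problems have been studied. For white noise and a growing number of receivers, Loubaton [2] located the eigenvalues near the Marchenko–Pastur support, under a growth condition on $L$. For one white sequence and $L$ proportional to $N$, Onatski and Kargin [3] showed that the smallest eigenvalue tends to zero, but no faster than polynomially. Tian and Yao [4] studied whitened Toeplitz estimators built from many independent records, with a spectrum bounded away from zero. Slepian [5] showed that the statistical covariance matrix of band-limited noise is exponentially ill-conditioned. These results do not describe what is left of that ill-conditioning once the sample matrix has been whitened exactly.

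In this paper, we answer this question for one receiver and Gaussian noise. Theorem 1 determines the logarithm of the MME statistic for a general spectrum and all $L\le N$. Its error is logarithmic for finite impulse response (FIR) filters and for the band-limited spectra defined in Section 2. Theorem 2 evaluates the exponent for band-limited noise with $L/N$ small. For an ideal low-pass filter with cutoff $\theta_0<\pi$, and $L\ll N\ll L^2/\log L$, it gives

$$\log\frac{\lambda_{\max}}{\lambda_{\min}}=(1+o(1))\,\frac{L^2}{2N}\cot\frac{\theta_0}{2}$$

in probability. Theorem 3 shows that, for band-limited noise, $N\gg L^2$ is necessary and sufficient for the ratio to approach one.

An exponent of order $L^2/N$ also governs polynomials bounded on $N$ equispaced points [6], [8], a problem related to Rakhmanov's constrained equilibrium measures [7]. There the points are given. Here the measure that plays their role is itself unknown. Our use of potentials with Lagrange interpolation is classical; see [9] for a recent application to condition numbers. Potential theory for non-Hermitian orthogonality is developed in [10]. Our probabilistic step controls an inverse matrix through its principal minors of order one and two, in the spirit of the Wegner and Minami estimates [11].

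The remaining sections are arranged as follows. Section 2 gives the model. Section 3 proves the general formula, and Section 4 applies it to band-limited noise. Limitations and open questions are collected in Section 5, and Section 6 concludes. Three appendices contain supporting proofs.

We use the following notation. $\mathbb T$ is the unit circle and $m$ is its normalized arc length. $\mathcal P_n$ is the space of complex polynomials of degree less than $n$. The superscript $\dagger$ denotes conjugate transpose. The positive constants $c,C$ may change from line to line.

## 2 System Model and Background

Let $w\ge0$ be integrable on $\mathbb T$ and not almost everywhere zero. When no signal is present, we observe $\eta(0),\dots,\eta(N+L-2)$, where $2\le L\le N$. The noise is centered Gaussian, either real or circular complex, with

$$\mathrm E\,\eta(a)\overline{\eta(b)}=\int z^{a-b}w\,dm .$$

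Put $\hat{\boldsymbol\eta}(n)=[\eta(n),\dots,\eta(n+L-1)]^T$ and $\mathbf G=\mathrm E\,\hat{\boldsymbol\eta}(n)\hat{\boldsymbol\eta}^\dagger(n)$. The pre-whitened matrix and the MME statistic are

$$\mathbf R=\mathbf G^{-1/2}\Big(\frac1N\sum_{n=0}^{N-1}\hat{\boldsymbol\eta}(n)\hat{\boldsymbol\eta}^\dagger(n)\Big)\mathbf G^{-1/2},\qquad \kappa=\frac{\lambda_{\max}(\mathbf R)}{\lambda_{\min}(\mathbf R)} .$$

The ratio of the average eigenvalue to the smallest lies between $\kappa/L$ and $\kappa$. Theorems 1 and 2 therefore also hold for EME in this form.

For $F=\sum F_az^a\in\mathcal P_{N+L-1}$, define $X(F)=\sum F_a\eta(a)$ and $\|F\|_w^2=\int|F|^2w\,dm$. Then $\mathrm E|X(F)|^2=\|F\|_w^2$. The extreme eigenvalues of $\mathbf R$ are the extreme values of

$$\Lambda(p)=\frac1{N\|p\|_w^2}\sum_{n=0}^{N-1}|X(z^np)|^2,\qquad 0\ne p\in\mathcal P_L. \tag{1}$$

Write the whole record as $\boldsymbol\Sigma^{1/2}\mathbf g$, where $\boldsymbol\Sigma$ is its covariance matrix and $\mathbf g$ is standard Gaussian. Then

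$$|X(F)|\le\|\mathbf g\|\,\|F\|_w. \tag{2}$$

The spectrum enters our results through

$$Q(z)=\log\sup_F\frac{|F(z)|}{\|F\|_w},\qquad B=\max\Big\{N,\ \sup_F\frac{\|F'\|_w}{\|F\|_w}\Big\},$$

where $F$ ranges over the nonzero elements of $\mathcal P_{N+L-1}$. Thus $e^{-2Q}$ is the Christoffel function of $w$, and $B$ is a Markov–Bernstein factor.

The number $e^{Q(z)}$ is the length of the vector of orthonormal polynomials at $z$. The derivative of this vector has length at most $Be^{Q(z)}$, so $Q$ is $B$-Lipschitz. Also $\int e^{2Q}w\,dm=N+L-1$. Hence, if $w$ vanishes outside a closed set $S\subset\mathbb T$,

$$|F(z)|e^{-Q(z)}\le\|F\|_w\le\sqrt{2N}\,\max_S|F|e^{-Q}. \tag{3}$$

We consider two special cases of the model. The stated bounds are proved in Appendix A.

(i) *FIR filtered noise.* Here $w=|f|^2$ for a polynomial $f$ of degree $K$. Then $B\le(N+K)^C$ with an absolute constant $C$.

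(ii) *Band-limited noise.* Here $w$ is fixed and vanishes outside a set $E\ne\mathbb T$, which is a finite union of disjoint nondegenerate closed arcs. On $E$, it lies between two positive multiples of $\prod_i|z-z_i|^{a_i}$, for finitely many distinct $z_i\in E$ and exponents $a_i\ge0$. Ideal band-pass and raised-cosine spectra are examples. In this case

$$B\le N^C,\qquad |Q|\le C\log N\ \text{ on }E, \tag{4}$$

with $C$ depending on $w$.

We will use the Carbery–Wright inequality [12]. A nonzero real polynomial $f$ of degree $d$ in independent standard Gaussian variables satisfies

$$P\big(|f|\le s(\mathrm Ef^2)^{1/2}\big)\le Cd\,s^{1/d},\qquad s>0. \tag{5}$$

## 3 The Eigenvalue Ratio after Pre-whitening

### 3.1 The exponent

For a measure $\tau$ on $\mathbb T$, put $V^\tau(z)=\int\log|z-t|\,d\tau(t)$ and $I(\tau)=-\int V^\tau d\tau$. Consider positive measures $\mu,\sigma$ on $\mathbb T$ with masses $L$ and $N+1-L$, and write $\nu=\mu+\sigma$. The equilibrium problem is to minimize

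$$I(\mu)+I(\nu)+2\int Q\,d\mu. \tag{6}$$

**Lemma 1.** Problem (6) has a unique minimizer. It satisfies $\nu(J)\le CB|J|^{1/2}$ for every arc $J$ of length $|J|$, with $C$ absolute. Its potentials are continuous. The function $V^\mu+V^\nu-Q$ equals its maximum $c_1$ over $\mathbb T$ on $\operatorname{supp}\mu$. The function $V^\nu$ equals its maximum $c_2$ over $\mathbb T$ on $\operatorname{supp}\sigma$.

The proof is in Appendix A. Using the minimizer, define

$$\Phi=2\Big(c_2-c_1+\max_{\mathbb T}(V^\mu-Q)\Big).$$

**Theorem 1.** There is an absolute constant $C$ such that, for every $w$ and all $2\le L\le N$,

$$P\big(|\log\kappa-\Phi|\le C\log B\big)\ge1-1/N .$$

**Remark.** Let $\mu_0$ minimize $I(\mu)+2\int Q\,d\mu$ among positive measures of mass $L$. Then $\Phi\ge0$, with equality if and only if $\mu_0\le(N+1)m$.

Indeed, $V^\mu-Q=c_1-V^\nu\ge c_1-c_2$ on $\operatorname{supp}\mu$, so $\Phi\ge0$. If $\Phi=0$, then $V^\mu-Q$ is maximal on $\operatorname{supp}\mu$ and $V^\nu$ is maximal on $\operatorname{supp}\nu$. This forces $\mu=\mu_0$ and $\nu=(N+1)m$. Conversely, if this pair is admissible, it minimizes both parts of (6) and gives $\Phi=0$.

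Thus $\Phi$ is positive exactly when the density of $\mu_0$ exceeds the frequency resolution of the record somewhere. For white noise, $\Phi=0$.

### 3.2 Theoretical analysis

We prove a stable form of Theorem 1, which also applies to approximate minimizers.

**Proposition 1.** Let $w$ vanish outside a closed set $S\subset\mathbb T$. Let $\mu$ on $S$ and $\sigma$ on $\mathbb T$ be positive measures of masses $L$ and $N+1-L$. Assume that $\nu=\mu+\sigma$ satisfies $\nu(J)\le C_0B|J|^{1/2}$ for all arcs, where $C_0\ge1$. Suppose that, for some $c_1,c_2$ and $\varepsilon\ge0$,

$$\begin{aligned}V^\mu+V^\nu-Q&\le c_1+\varepsilon\ \text{ on }S,&V^\mu+V^\nu-Q&\ge c_1-\varepsilon\ \text{ on }\operatorname{supp}\mu,\\ V^\nu&\le c_2+\varepsilon\ \text{ on }\mathbb T,&V^\nu&\ge c_2-\varepsilon\ \text{ on }\operatorname{supp}\sigma.\end{aligned} \tag{7}$$

Put $d=c_2-c_1+\max_S(V^\mu-Q)$. Then, with probability at least $1-1/N$,

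$$|\log\kappa-2d|\le C(\varepsilon+\log B),$$

where $C$ depends only on $C_0$.

Theorem 1 follows from Lemma 1 by taking $S=\mathbb T$ and $\varepsilon=0$.

In the rest of this section, $u\lesssim v$ means $u\le(Be^\varepsilon)^Cv$, and $u\approx v$ means $u\lesssim v\lesssim u$. We first replace the measures by points.

**Lemma 2.** There are disjoint sets $T_\mu\subset\operatorname{supp}\mu$ and $T_\sigma\subset\mathbb T$, with $L$ and $N+1-L$ points, having the following properties. Put $T_\nu=T_\mu\cup T_\sigma$. For $\tau\in\{\mu,\sigma,\nu\}$, let $\Pi_\tau$ be the monic polynomial with zero set $T_\tau$.

(a) Distinct points of $T_\nu$ are at distance $\approx1$, and $e^{V^\nu}\approx e^{c_2}$ on $T_\sigma$.

(b) $|\Pi_\tau(z)|\approx e^{V^\tau(z)}\operatorname{dist}(z,T_\tau)$ on $\mathbb T$.

(c) If $T$ is $T_\tau$, or $T_\tau$ with one point removed, then every $F\in\mathcal P_{|T|}$ satisfies
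$$\max_{\mathbb T}|F|e^{-V^\tau}\lesssim\max_T|F|e^{-V^\tau}.$$

*Proof.* Put $\delta=(2C_0B)^{-2}$. For each of $\mu$ and $\sigma$, choose points in its support that divide $\mathbb T$ into arcs of mass one. These arcs have length at least $4\delta$. Move each $\sigma$-point by at most $\delta$ so that its arc distance from every $\mu$-point is at least $\delta$. All points are now $\delta$-separated. On every arc, $\tau$ and the counting measure of $T_\tau$ differ by $O(1)$.

The function $t\mapsto\log\max\{|z-t|,\delta\}$ has total variation $O(\log B)$. Its integrals against these two measures therefore differ by $O(\log B)$. The truncation changes $V^\tau(z)$ by

$$\int_0^\delta\tau\{t:|t-z|<r\}\,\frac{dr}r=O(1).$$

It changes $\log|\Pi_\tau(z)|$ by $\log^+(\delta/\operatorname{dist}(z,T_\tau))+O(1)$. This proves (b).

Moving $z$ by at most $\delta$ changes the truncated logarithm by at most $C\delta/\max\{|z-t|,\delta\}$. The $\nu$-integral of this bound is $O(1)$, so (7) gives (a).

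By (a) and (b), the Lagrange basis polynomial of a point $t\in T$ has modulus $\lesssim e^{V^\tau(z)-V^\tau(t)}$. Summing over $t$ gives (c). ∎

The next lemma contains the probabilistic argument. Let $A\ne0$ be a deterministic polynomial with $\deg A+2n\le N+L$. Define

$$\mathbf H=[X(Az^{a+b})]_{a,b=0}^{n-1},\qquad \mathcal K_A(z,\zeta)=\sum_{a,b}(\mathbf H^{-1})_{ab}z^a\zeta^b .$$

The matrix $\mathbf H$ is symmetric, though in general not Hermitian. When it is invertible, $\mathcal K_A$ is symmetric and

$$X\big(A\,p\,\mathcal K_A(\cdot,\zeta)\big)=p(\zeta),\qquad p\in\mathcal P_n. \tag{8}$$

**Lemma 3.** The matrix $\mathbf H$ is almost surely invertible. For fixed $t,t'\in\mathbb T$, with probability at least $1-N^{-6}$,

$$|A(t)A(t')|\,|\mathcal K_A(t,t')|^2\le N^Ce^{Q(t)+Q(t')},$$

where $C$ is absolute.

*Proof.* Regard $f=\det\mathbf H$ as a holomorphic polynomial in $\mathbf g$. Adding the tone $(t^a)_a$ to the record changes $X(F)$ by $F(t)$. It therefore adds $A(t)\mathbf v_t\mathbf v_t^T$ to $\mathbf H$, where $\mathbf v_t=[1,t,\dots,t^{n-1}]^T$. A record made of $n$ distinct tones with $A(t)\ne0$ gives an invertible matrix. Hence $f$ is a nonzero polynomial, and it is almost surely nonzero for both real and complex $\mathbf g$.

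In the variable $\mathbf g$, the tone is the vector $\mathbf u_t=\boldsymbol\Sigma^{-1/2}(t^a)_a$. By duality, $\|\mathbf u_t\|=e^{Q(t)}$. Let $\partial_t$ be the derivative along $\mathbf u_t$. The formula for a determinant under a rank-two update gives

$$\frac{\partial_tf}f=A(t)\mathcal K_A(t,t),\qquad \frac{\partial_t\partial_{t'}f}f=A(t)A(t')\big(\mathcal K_A(t,t)\mathcal K_A(t',t')-\mathcal K_A(t,t')^2\big). \tag{9}$$

Let $Y$ be the complex span of $\mathbf u_t,\mathbf u_{t'},\mathbf u_{\bar t},\mathbf u_{\bar t'}$. For real noise, $Y$ is invariant under conjugation. Condition on the component of $\mathbf g$ orthogonal to $Y$.

Each of the four tones changes $\mathbf H$ by a matrix of rank at most one. So $f$ becomes a polynomial of degree at most four in at most eight real Gaussian variables. On this finite-dimensional space of polynomials, differentiation is bounded in $L^2$. Apply (5) to the real or imaginary part of $f$, whichever has the larger norm, and apply Markov's inequality to the derivatives. With conditional probability at least $1-N^{-6}$, we obtain

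$$|\partial_tf|\le N^Ce^{Q(t)}|f|,\quad|\partial_{t'}f|\le N^Ce^{Q(t')}|f|,\quad|\partial_t\partial_{t'}f|\le N^Ce^{Q(t)+Q(t')}|f|.$$

Solving (9) for $\mathcal K_A(t,t')^2$ completes the proof. ∎

*Proof of Proposition 1.* Let $\xi$ maximize $V^\mu-Q$ on $S$. Let $t_0$ be a point of $T_\mu$ nearest to $\xi$, and choose any $s_0\in T_\sigma$. We apply Lemma 3 twice:

- with $A_1=\Pi_\sigma/(z-s_0)$ and $n=L$, at all pairs of points of $T_\mu$;
- with $A_2=(z-\xi)\Pi_\sigma$ and $n=L-1$, at all pairs of points of $T_\mu\setminus\{t_0\}$.

In both cases $\deg A_i+2n=N+L$. We also require $\|\mathbf g\|\le N^3$ and $|\eta(0)|\ge N^{-3}\|1\|_w$. All these events hold together with probability at least $1-1/N$.

At the points used, Lemma 2 and (7) give $|A_i(t)|e^{-Q(t)}\approx e^{c_1-2V^\mu(t)}$. Insert this in Lemma 3, and then use Lemma 2(c) in each variable. We obtain

$$|\mathcal K_{A_i}(z,\zeta)|\lesssim e^{V^\mu(z)+V^\mu(\zeta)-c_1},\qquad z,\zeta\in\mathbb T,\quad i=1,2. \tag{10}$$

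By (1) and (2), $\lambda_{\max}\lesssim1$. Also $\lambda_{\max}\ge\Lambda(1)\gtrsim1$. Define

$$\|p\|_*=\max\{|X(pq)|:\ q\in\mathcal P_N,\ \max_{\mathbb T}|q|\le1\}.$$

The $L^2(m)$ and maximum norms on $\mathcal P_N$ differ by at most a factor $\sqrt N$. Hence $\lambda_{\min}^{1/2}\approx\min_p\|p\|_*/\|p\|_w$. It remains to show that this minimum is $\approx e^{-d}$.

*Lower bound.* For $\zeta\in\mathbb T$, put $q_\zeta=A_1\mathcal K_{A_1}(\cdot,\zeta)\in\mathcal P_N$. By (10), Lemma 2(b) and (7),

$$|q_\zeta(z)|\lesssim e^{V^\nu(z)+V^\mu(\zeta)-c_1}\lesssim e^{c_2-c_1+V^\mu(\zeta)}.$$

Every $p\in\mathcal P_L$ satisfies $p(\zeta)=X(pq_\zeta)$ by (8). Therefore $|p(\zeta)|\lesssim\|p\|_*e^{c_2-c_1+V^\mu(\zeta)}$, and (3) gives $\|p\|_w\lesssim e^d\|p\|_*$.

*Upper bound.* Define

$$p_0=\frac{\Pi_\mu}{z-t_0},\qquad r(\zeta)=X\big(p_0\,\Pi_\sigma\,\mathcal K_{A_2}(\cdot,\zeta)\big),\qquad p=p_0-(z-\xi)r .$$

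Then $p\in\mathcal P_L$. For $s\in\mathcal P_{L-1}$, symmetry and (8) give $X(A_2rs)=X(p_0\Pi_\sigma s)$. That is,

$$X(p\,\Pi_\sigma s)=0,\qquad s\in\mathcal P_{L-1}. \tag{11}$$

From (2), (3), (10) and (7),

$$|r(\zeta)|\lesssim e^{V^\mu(\zeta)-c_1}\max_Se^{V^\mu+V^\nu-Q}\lesssim e^{V^\mu(\zeta)}.$$

Thus $|p|\lesssim e^{V^\mu}$ on $\mathbb T$. On the other hand, $|p(\xi)|=|p_0(\xi)|\approx e^{V^\mu(\xi)}$. So (3) gives

$$\|p\|_w\gtrsim e^{d+c_1-c_2}. \tag{12}$$

Now take $q\in\mathcal P_N$ with $|q|\le1$ on $\mathbb T$. Let $q_1\in\mathcal P_N$ equal $q$ on $T_\sigma$ and vanish on $T_\mu\setminus\{t_0\}$. These are exactly $N$ conditions. Lemma 2(a),(c) gives $|q_1|\lesssim e^{V^\nu-c_2}$.

The difference $q-q_1$ has the form $\Pi_\sigma s$ with $s\in\mathcal P_{L-1}$. By (11), (2), (3) and (7),

$$|X(pq)|=|X(pq_1)|\lesssim\max_Se^{V^\mu+V^\nu-Q-c_2}\lesssim e^{c_1-c_2}.$$

Together with (12), this gives $\|p\|_*\lesssim e^{-d}\|p\|_w$. ∎

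## 4 Performance Analysis for Band-limited Noise

Throughout this section the noise is as in case (ii) of Section 2, and constants may depend on $w$.

### 4.1 Growth of the statistic

Let $\omega$ be the equilibrium probability measure of $E$, so that $V^\omega$ is constant on $E$. Its density in the angle $\theta$ is continuous and positive inside the bands. Near a band edge $\theta_j$, the density has the form

$$\Omega_j|\theta-\theta_j|^{-1/2}\big(1+O(|\theta-\theta_j|)\big),\qquad\Omega_j>0;$$

see [14], [16]. Define

$$\mathcal M=2\pi^2\max_j\Omega_j^2 .$$

This is the asymptotically sharp constant in Markov's inequality $\max_E|F'|\le(\mathcal M+o(1))n^2\max_E|F|$ for polynomials of degree $n$ [14]. We do not need that sharpness in the proof.

For the single band $|\theta|\le\theta_0$, the density of $\omega$ is

$$\frac{\cos(\theta/2)}{2\pi\sqrt{\sin^2(\theta_0/2)-\sin^2(\theta/2)}},$$

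and so $\mathcal M=\frac12\cot(\theta_0/2)$.

**Theorem 2.** For every $\epsilon>0$ there are $y_0,C>0$ such that, if $L/N\le y_0$, then with probability at least $1-1/N$,

$$\Big|\log\kappa-\mathcal M\frac{L^2}N\Big|\le\epsilon\frac{L^2}N+C\log N .$$

In particular, $NL^{-2}\log\kappa\to\mathcal M$ in probability when $L/N\to0$ and $N\log L/L^2\to0$.

The constant depends on the passband but not on the shape of the filter inside it. The proof uses an explicit solution near a band edge, which is derived in Appendix B. Put $\varphi_0(x)=2/\sqrt x$ for $x>0$, and $\varphi_0(x)=0$ otherwise.

**Lemma 4.** There are functions $0\le\varphi\le\psi$ on $\mathbb R$ with the following properties.

(a) $\varphi\le C\varphi_0$, $\psi-\varphi\le C$, and $\psi=\varphi$ on $(-1,8)$.

(b) The functions $\varphi-\varphi_0$ and $\psi-1$ have integral zero and are $O(|x|^{-3/2})$ at infinity.

(c) The potentials
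$$U_1(x)=\frac1\pi\int\log|x-t|\,(\varphi-\varphi_0)(t)\,dt,\qquad U_2(x)=\frac1\pi\int\log|x-t|\,(\psi-1)(t)\,dt$$
tend to zero at infinity. Moreover, $U_1+U_2=0$ on $[0,\infty)$, $U_2=0$ outside $(-1,8)$, and $-2=U_2(0)\le U_2\le0$.

*Proof of Theorem 2.* For each band edge, put

$$\ell_j=\Big(\frac{\pi\Omega_jL}{N+1}\Big)^2,\qquad k_j=\frac{(N+1)\ell_j}2,\qquad k=\max_jk_j=\frac{\mathcal ML^2}{4(N+1)} .$$

Define the coordinate $x_j$ by $\theta=\theta_j\pm\ell_jx_j$, with $|\theta-\theta_j|\le\pi$ and with the sign chosen so that $x_j>0$ points into the band. In this coordinate, $(N+1)m$ has density $k_j/\pi$. Near the edge, $L\omega$ has density $(k_j/\pi)\varphi_0(x_j)(1+O(\ell_jx_j))$.

Fix a large number $W$. Below, $o(1)$ refers to $L/N\to0$ with $W$ fixed. We construct $\mu$ and $\nu$ by modifying $L\omega$ and $(N+1)m$ near each edge:

- On $|x_j|\le W$, replace their densities by $k_j\varphi/\pi$ and $k_j\psi/\pi$.
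- On $W\le x_j\le2W$, add constants to the densities so that each modification has total mass zero.

For small $L/N$, the modified regions are disjoint. By Lemma 4(b), the added constants are $k_j(O(W^{-3/2})+o(1))$.

Outside the regions $|x_j|\le W$, we have $L\omega\le CW^{-1/2}(N+1)m$. On $W\le x_j\le2W$, the density of $L\omega$ is at least $ck_jW^{-1/2}$. Hence, for large $W$ and small $L/N$, both $\mu$ and $\sigma=\nu-\mu$ are positive. They have the required masses and satisfy $\mu\le CL\omega$ and $\sigma\le CNm$. So the arc condition in Proposition 1 holds with $C_0$ independent of $W$. Also, $\sigma$ has no mass in $-1<x_j<8$.

Next we compute the potentials. After division by $k_j/\pi$, the two modifications differ from $\varphi-\varphi_0$ and $\psi-1$ by two kinds of zero-mass error.

- The first is supported on $|x|\ge W$ and bounded by $C|x|^{-3/2}$. Rescaling $x$ by $W$ shows that its potential is uniformly $O(W^{-1/2})$.
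- The second is supported on $|x|\le2W$ and is uniformly $o(1)$. Its potential is uniformly $o(1)$.

The function $\log|2\sin(s/2)|-\log|s|$ is smooth for $|s|\le3\pi/2$. Since each modification has mass zero and shrinking support, replacing the circular kernel by $\log|x-t|$ costs $o(k)$. Therefore, uniformly on $\mathbb T$,

$$V^\mu=LV^\omega+\sum_jk_jU_1(x_j)+O(\varepsilon_1),\qquad V^\nu=\sum_jk_jU_2(x_j)+O(\varepsilon_1),$$

where $\varepsilon_1=k(W^{-1/2}+o(1))$.

At a point of $E$, either $x_j\ge0$ or $x_j\le-c/\ell_j$. Lemma 4(c) and (4) now give (7) with $S=E$, $c_1=LV^\omega|_E$, $c_2=0$ and $\varepsilon=C(\varepsilon_1+\log N)$. They also give

$$d=-\min_EV^\nu+O(\varepsilon)=2k+O(\varepsilon).$$

By Proposition 1, $\log\kappa=4k+O(\varepsilon)$ with probability at least $1-1/N$. Choose first $W$ large and then $y_0$ small. ∎

### 4.2 Sample size and probability of false alarm

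Theorem 2 suggests a transition when $N$ is of order $L^2$. The next result confirms this, with no logarithmic gap.

**Theorem 3.**

(a) If $N\ge L^2$, then $\mathrm E\|\mathbf R-\mathbf I\|\le CL/\sqrt N$.

(b) For all sufficiently large $L$, all $N\ge L$ and all $s>0$,
$$P\big(\kappa-1\le s\min\{1,L/\sqrt N\}\big)\le C\sqrt s+C/N .$$

Consequently, as $N\to\infty$, $\kappa\to1$ in probability if and only if $N/L^2\to\infty$.

*Proof.* (a) Let $e_0,\dots,e_{L-1}$ be the orthonormal polynomials of $w\,dm$, and put $\rho=w\sum|e_i|^2$. Appendix C shows that, for any spectrum,

$$\mathrm E\|\mathbf R-\mathbf I\|\le C\Big(N^{-2}\int\rho^3dm+N^{-3}\int\rho^4dm\Big)^{1/4}. \tag{13}$$

Let $h(z)$ be the distance from $z$ to the nearest band edge. We use Varga's theorem [15] on each band. For a doubling measure on a circular arc, it says that the Christoffel function of order $L$ at $z$ is comparable to the mass within distance $L^{-1}(h(z)+L^{-2})^{1/2}$ of $z$.

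Restricting $w$ to one band only increases $\sum|e_i|^2$. Since the exponents $a_i$ are nonnegative, $w(z)$ is at most a constant times its average over this neighborhood. Hence

$$\rho\le CL(h+L^{-2})^{-1/2}.$$

This gives $\int\rho^3dm\le CL^4$ and $\int\rho^4dm\le CL^6$, and (a) follows.

(b) Choose a gap of $E$ with midpoint $\theta_*$. Let $u$ be the affine function of $\cos(\theta-\theta_*)$ that maps the complement of the gap onto $[-1,1]$ and both gap endpoints to $1$. Fix an integer $J$ with $2J>1+\sum a_i$, and put $n=\lfloor L/(2J)\rfloor$. With $T_n$ the Chebyshev polynomial,

$$p=z^{(n-1)J}\Big(\frac{1-T_n(u)}{n^2(1-u)}\Big)^J$$

belongs to $\mathcal P_L$. Let $h_*$ be the distance to the two gap endpoints. On $E$ we have $|p|\le C(1+L^2h_*)^{-J}$, and $|p|\ge c$ when $h_*\le cL^{-2}$. It follows that the probability measure $d\varrho=|p|^2w\,dm/\|p\|_w^2$ gives mass at least $c$ to an arc of length $L^{-2}$. This arc lies at the gap endpoint where $w$ vanishes to the lower order.

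Let $D(z,\zeta)=\sum_{j<N}(z\bar\zeta)^j$. Wick's formula gives

$$\operatorname{Var}\Lambda(p)\ge N^{-2}\iint|D|^2\,d\varrho\,d\varrho\ge c\min\{1,L^2/N\}.$$

For the last step, split the arc into $\lceil N/L^2\rceil$ equal pieces. Within each piece $|D|\ge cN$, and Cauchy–Schwarz applies to their masses.

Since $w$ is bounded, $\operatorname{Var}\Lambda(1)\le C/N$. For large $L$, the quadratic form $\Lambda(p)-\Lambda(1)$ therefore has $L^2$ norm at least $c\min\{1,L/\sqrt N\}$. Finally,

$$\kappa-1\ge\frac{|\Lambda(p)-\Lambda(1)|}{\Lambda(1)},\qquad P(\Lambda(1)>2)\le\frac CN.$$

Now (5) gives (b). ∎

**Corollary.** Fix a level in $(0,1)$. Let $\gamma(L,N)$ be the MME threshold that has exactly this false alarm probability for white Gaussian noise. For pre-whitened band-limited noise, $P(\kappa>\gamma)\to1$ as $L\to\infty$, uniformly in $N\ge L$.

*Proof.* Suppose first that $N\ge L^{7/4}$. White noise has $\rho=L$, so (13) gives

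$$\gamma-1=O(L^{3/4}/\sqrt N)=o\big(\min\{1,L/\sqrt N\}\big).$$

Theorem 3(b) then applies.

If $N<L^{7/4}$, Theorem 1 for white noise gives $\gamma\le N^C$. By (1), $\kappa$ is nondecreasing in $L$ for fixed $N$. Theorem 2 with smoothing factor $\lfloor N^{4/7}\rfloor\le L$ gives $\log\kappa\ge cN^{1/7}$ with probability tending to one. ∎

## 5 Discussions

The results assume exact whitening, and Section 4 assumes a strict stop band. The length of the filter matters. For FIR noise with $w=|f|^2$ and $\deg f=K$, the quotient (1) at $p$ is the white-noise quotient at $pf$. So $\kappa$ is at most the white-noise statistic with smoothing factor $L+K$, and a threshold calibrated for that factor is always safe. In particular, if $L+K\le N$, then $\kappa$ is polynomially bounded with high probability.

On the other hand, for fixed $L$ and $N$, the law of $\kappa$ is continuous in $w\in L^1(m)$. Sufficiently long FIR approximations of a band-limited filter therefore reproduce the behavior in Section 4.

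We have not optimized the constants or carried out simulations. The experiments in [1] have $N$ much larger than $L^2$, so they lie outside the range of exponential growth. The following questions remain open.

(1) What is the exponent for several receivers? The proof of Lemma 3 uses the symmetry of a scalar Hankel matrix, and the corresponding block matrices lack this symmetry.

(2) What is the limiting law of $\kappa$ for band-limited noise when $N/L^2$ tends to a positive constant?

(3) Does Theorem 1 hold for filtered non-Gaussian noise?

## 6 Conclusions

For one receiver with Gaussian noise, an equilibrium problem determines the logarithm of the pre-whitened MME statistic up to an error $O(\log B)$. For the band-limited spectra considered here, the statistic approaches one exactly when $N\gg L^2$. In the range $L\ll N\ll L^2/\log L$, its logarithm is asymptotic to $L^2/N$ times the Markov constant of the passband. Thresholds for such noise must therefore take the filter into account even after exact whitening.

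## Appendix A

*Proof of Lemma 1.* On the circle, $I(\tau)=\sum_{n\ge1}|\hat\tau(n)|^2/n$. This is weakly lower semicontinuous, and strictly convex on finite-energy measures of fixed mass. Hence (6) has a unique minimizer.

With one measure held fixed, the other minimizes its energy in a lower semicontinuous external field. This field is $(Q-V^\sigma)/2$ for $\mu$, and $-V^\mu$ for $\sigma$. The Frostman conditions [13, Theorem I.1.3] give constants $c_1,c_2$ such that:

- $V^{\mu+\nu}-Q\le c_1$ quasi-everywhere, and $V^{\mu+\nu}-Q\ge c_1$ on $\operatorname{supp}\mu$;
- $V^\nu\le c_2$ quasi-everywhere, and $V^\nu\ge c_2$ on $\operatorname{supp}\sigma$.

Put $\tau=\mu+\nu$, take $z\in\operatorname{supp}\mu$, and let $r=1-h$ with $0<h\le1/2$. Inside the disk, $V^\tau$ is the Poisson integral of its boundary values. Since $Q$ is $B$-Lipschitz,

$$V^\tau(rz)\le c_1+Q(z)+CBh\log(e/h)\le V^\tau(z)+CBh\log(e/h).$$

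The identity $|rz-t|^2=r|z-t|^2+h^2$ gives

$$2\big(V^\tau(rz)-V^\tau(z)\big)\ge\tau(\mathbb T)\log r+(\log2)\,\tau\{t:|t-z|\le h\}.$$

As $\tau(\mathbb T)\le3B$, we conclude that $\mu\{t:|t-z|\le h\}\le CBh\log(e/h)$. The same argument, with $\tau=\nu$ and $Q$ replaced by zero, bounds $\sigma$.

This proves the arc estimate. That estimate makes the potentials continuous, so the Frostman inequalities hold everywhere. ∎

*The bound in case (i).* Put $n=2N+K$. By Bernstein's inequality, $|F'f|$ is at least half its maximum on an arc of length $1/n$. This arc contains a point at distance at least $c/n^2$ from every zero of $f$. At that point,

$$|F'f|\le|(Ff)'|+|Ff|\,|f'/f|\le Cn^3\max_{\mathbb T}|Ff|\le Cn^{7/2}\|F\|_w .$$

Since $\|F'\|_w\le\max_{\mathbb T}|F'f|$, the bound on $B$ follows.

*The bounds in case (ii).* Markov's inequality on each arc gives $\max_E|F'|\le CN^2\max_E|F|$. So $|F|$ is at least half its maximum over $E$ on a subarc of length $cN^{-2}$. This subarc has $w\,dm$-mass at least $N^{-C}$. Hence $\max_E|F|\le N^C\|F\|_w$, which gives the upper bounds in (4). Taking $F=1$ gives the lower bound on $Q$.

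## Appendix B

*Proof of Lemma 4.* For $z$ in the upper half-plane, define, with principal square roots,

$$u=\sqrt{z+1},\qquad\alpha=\sqrt{\frac{u+3}{u-1}},\qquad\beta=\sqrt{\frac{u-3}{u+1}} .$$

Here $u$ is in the first quadrant. So $\alpha^2$ is in the lower half-plane and $\beta^2$ is in the upper half-plane, and both functions are analytic. Their boundary values are as follows.

| Range | Boundary values |
|---|---|
| $x>8$ | $\alpha>\beta>0$ |
| $0<x<8$ | $\alpha>0$, $\beta=i\lvert\beta\rvert$ |
| $-1<x<0$ | $\alpha=-i\lvert\alpha\rvert$, $\beta=i\lvert\beta\rvert$, $\lvert\alpha\rvert>\lvert\beta\rvert$ |
| $x<-1$ | $\beta=\bar\alpha$ |

Set $\varphi=\operatorname{Re}(\alpha-\beta)/2$ and $\psi=\operatorname{Re}(\alpha+\beta)/2$. The table gives $0\le\varphi\le\psi$ and $\varphi=0$ for $x<0$. It also shows that $\psi-\varphi=\operatorname{Re}\beta$ vanishes on $(-1,8)$. This difference is bounded because $|\beta|^2\le3$.

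At infinity, $\alpha=1+2/u+O(u^{-3})$ and $\beta=1-2/u+O(u^{-3})$. Hence

$$h_1=\frac{\alpha-\beta}2-\frac2{\sqrt z},\qquad h_2=\frac{\alpha+\beta}2-1$$

are $O(|z|^{-3/2})$ at infinity. They are $O(|z|^{-1/2})$ at zero and bounded elsewhere. This completes (a).

Their real parts on the line are $\varphi-\varphi_0$ and $\psi-1$. Cauchy's theorem gives

$$\int h_j\,dx=0,\qquad\frac1\pi\int\frac{\operatorname{Re}h_j(t)}{z-t}\,dt=-ih_j(z).$$

This proves (b). It also shows that $U_j$ tends to zero at infinity and that $U_j'=\operatorname{Im}h_j$.

By the table, $U_1'+U_2'=0$ on $(0,\infty)$, and $U_2'=0$ outside $[-1,8]$. Moreover, $U_2'<0$ on $(-1,0)$ and $U_2'>0$ on $(0,8)$. It remains to find the minimum of $U_2$. Substituting $x=u^2-1$ and then $u=1+2\cos\vartheta$,

$$-U_2(0)=\frac12\int_0^8|\beta|\,dx=\int_1^3u\sqrt{\frac{3-u}{1+u}}\,du=2\int_0^{\pi/2}(1+2\cos\vartheta)(1-\cos\vartheta)\,d\vartheta=2.\qquad∎$$

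## Appendix C

*Proof of (13).* First let the noise be circular complex. Let $dZ$ be circular complex white noise with intensity $m$, and let $D$ be as in Section 4.2. Put

$$\mathbf a=\sqrt w\,[e_0,\dots,e_{L-1}]^T,\qquad \Gamma(z,\zeta)=\mathbf a^\dagger(\zeta)\mathbf a(z).$$

Up to a unitary change of basis, $N\mathbf R=\mathbf Y\mathbf Y^\dagger$, where column $n$ of $\mathbf Y$ is $\int z^n\mathbf a\,dZ$. Write $D_{ij}=D(z_i,z_j)$, $\Gamma_{ij}=\Gamma(z_i,z_j)$ and $\rho_i=\rho(z_i)$. Wick's formula gives

$$N^4\,\mathrm E\operatorname{Tr}(\mathbf R-\mathbf I)^4=\sum_{i\mapsto i'}\int_{\mathbb T^4}\prod_{i=1}^4D_{i,i'}\,\Gamma_{i+1,i'}\;dm^{\otimes4}.$$

Indices are taken modulo four. The sum is over permutations of $\{1,2,3,4\}$ without fixed points, because subtracting $\mathbf I$ removes the self-contractions. We use

$$|\Gamma_{ij}|^2\le\rho_i\rho_j,\qquad\int|\Gamma_{ij}|^2dm(z_j)=\rho_i .$$

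Three of the permutations consist of two transpositions. For $(12)(34)$ and $(14)(23)$, after relabeling, the integrand is $|\Gamma_{13}|^2\rho_2\rho_4|D_{12}|^2|D_{34}|^2$. For $(13)(24)$, the inequality $2|uv|\le|u|^2+|v|^2$ bounds its modulus by an average of two such expressions.

Let $\tilde\rho$ be the convolution of $\rho$ with the Fejér kernel $|D|^2/N$. Each of these three terms is at most

$$N^2\iint|\Gamma_{13}|^2\tilde\rho_1\tilde\rho_3\,dm^{\otimes2}\le N^2\int\rho\tilde\rho^2dm\le N^2\int\rho^3dm .$$

The other six permutations are cycles of length four. Bound the product of the $|\Gamma|$ factors by $\rho_1\rho_2\rho_3\rho_4\le\frac14\sum\rho_i^4$. By Young's convolution inequality, each term is then at most

$$\|D(\cdot,1)\|_{L^{4/3}(m)}^4\int\rho^4dm\le CN\int\rho^4dm .$$

Since $\|\mathbf R-\mathbf I\|^4\le\operatorname{Tr}(\mathbf R-\mathbf I)^4$, this proves (13) for complex noise.

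For real noise, take two independent copies $\eta_1,\eta_2$, with matrices $\mathbf R_1,\mathbf R_2$. The process $(\eta_1+i\eta_2)/\sqrt2$ is circular and has the same spectrum. Its matrix $\mathbf R_c$ has entrywise real part $(\mathbf R_1+\mathbf R_2)/2$. Jensen's inequality gives

$$\mathrm E\|\mathbf R_1-\mathbf I\|\le\mathrm E\|\mathbf R_1+\mathbf R_2-2\mathbf I\|\le2\,\mathrm E\|\mathbf R_c-\mathbf I\|.\qquad∎$$
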